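# Riccati Bounds for Maximum Entropy Density Control of Discrete-Time Linear Systems with Costs of Bounded Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the steering of a discrete-time linear system between two densities under an entropy-regularized cost. For quadratic costs and Gaussian densities, Ito and Kashima obtained the optimal policy from two coupled Riccati equations. We extend their theorem to costs whose Hessians lie between two given, possibly indefinite, weights. The negative logarithm of the initial density has Hessian bounded above, and the target is strongly log-concave. We assume reachability over the horizon and positivity of the lower weights on paths that start and end at the origin. The relevant Riccati system has the lower weights in one equation and the upper weights in the other. It is solvable exactly when a linear matrix inequality (LMI) is feasible, and it then bounds the curvature of the value functions and of the optimal policy. Under a nondegeneracy assumption, these lower bounds are the best possible, and the LMI is necessary for uniform strong log-concavity of the control sequence. In the quadratic Gaussian case the bounds are equalities, and they give the optimal policy in closed form without invertibility of the state matrices.

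## I. Introduction

The subject of this paper is the transfer of the state distribution of a linear system to a prescribed target when the cost rewards the entropy of the policy. This is known as maximum entropy (MaxEnt) density control [1], [2]. The reward makes the input random, while the terminal constraint fixes the uncertainty that remains at the final time.

Ito and Kashima [1, Theorem 1] solved the problem for Gaussian densities and a positive semidefinite quadratic cost with input weight $R_k\succ0$ and cross weight $S_k$. The optimal policy is Gaussian, and its precision is read from a pair of Riccati equations. Their theorem requires $A_k-B_kR_k^{-1}S_k^\top$ to be invertible, and they leave the removal of this condition open. It also requires the horizon to split into two intervals, on each of which the system is reachable.

Their later work [3] represents optimal policies for general costs, densities and dynamics through a Schrödinger bridge. Such a representation does not by itself tell whether the policy is unimodal or how much noise it injects. We show that Riccati equations still answer these questions when the cost is not quadratic.

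*Contributions:* We work with the class of costs and densities (2), (3), under reachability and a positivity condition on closed paths (Assumptions 1 and 2).

1. We introduce coupled Riccati equations with two different sets of weights and reduce their solvability to an LMI of size $2n$. When it is feasible, the optimal policy is strongly log-concave with explicit matrix bounds (Theorem 1).
2. Under a nondegeneracy assumption, no better lower bounds hold over the class, and the LMI is necessary for uniform strong log-concavity of the control sequence. Under a further rank condition, infeasibility makes the conditional covariance of the control sequence unbounded over the class (Theorem 2).
3. The equality case recovers [1, Theorem 1] without invertibility, without splitting the horizon, and for indefinite weights. Assumptions 1 and 2 are necessary and sufficient for solvability for all Gaussian pairs (Corollary 1).
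4. If the LMI has a common solution for all small regularization parameters, the unregularized optimal control is unique and Lipschitz in the initial state (Theorem 3).

*Related work:* The continuous-time counterpart of [1] is [4]. Quadratic costs are also treated in [5] for Gaussian bridges in discrete time and in [6] for non-Gaussian densities in continuous time. The square-root formula in the equality case is that of Gaussian entropic transport [7], [8].

The idea of passing convexity and concavity alternately through the Schrödinger system comes from the proof of Caffarelli's contraction theorem by Fathi, Gozlan and Prod'homme [9]. Quantitative versions are due to Chewi and Pooladian [10], Conforti [11], and Gozlan and Sylvestre [12]. The closest result is that of Del Moral [13], who obtains matrix Riccati bounds that are exact for Gaussian densities. These curvature bounds concern quadratic costs, or equivalently linear Gaussian reference kernels. When our two sets of weights coincide, our bound on the terminal potential is of this known type.

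What is new here, to our knowledge, is the Riccati system for non-quadratic costs and its converse. The converse cannot be obtained from quadratic costs alone. We construct costs that show their lowest curvature to some paths and their highest to others, and we analyze them by large deviations. For large deviations of entropic transport with fixed marginals, see [14].

*Organization:* Section II states the problem and derives the Riccati system. Section III gives the bounds and the closed form, and Section IV gives the converse. Section V treats vanishing regularization, Section VI works out an example, and Section VII concludes. The longer proofs are in the appendices.

*Notation:* For a symmetric matrix $P$, put $P[x]:=x^\top Px$. For a real-valued function $v$, we write $\nabla^2v\succeq P$ if $v-\frac12P[\cdot]$ is convex, and $\nabla^2v\preceq P$ if it is concave. In the first case $v$ is called semiconvex. Both properties pass to pointwise limits. The Kullback–Leibler divergence is $D_{\rm KL}$, the differential entropy is $\mathcal H$, and $C$ denotes constants that may change from line to line.

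## II. Problem Formulation and Preliminary Results

Let $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, $z_k:=(x_k,u_k)$, $u:=(u_0,\dots,u_{N-1})$ and $\varepsilon>0$.

**Problem 1 (MaxEnt density control).** Among policies $u_k\sim\pi_k(\cdot|h_k)$ with $\mathbb E\|u\|^2<\infty$, where $h_k$ is the history up to $x_k$, solve

$$
\begin{aligned}
&\text{minimize}&&\mathbb E\sum_{k=0}^{N-1}\big(\ell_k(z_k)-\varepsilon\mathcal H(\pi_k(\cdot|h_k))\big)\\
&\text{subject to}&&x_{k+1}=A_kx_k+B_ku_k,\quad x_0\sim\rho_0,\quad x_N\sim\rho_N .
\end{aligned}\tag{1}
$$

Policies that induce the same law of $(x_0,u)$ are identified. ◇

Fix symmetric weights $\underline L_k\preceq\overline L_k$ and matrices $\Sigma_0,\Sigma_N\succ0$. The class $\mathcal D$ consists of all instances in which the $\ell_k$ are $C^2$, the densities $\rho_0,\rho_N$ are positive with finite second moments, and

$$\underline L_k\preceq\nabla^2\ell_k\preceq\overline L_k,\tag{2}$$

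$$\nabla^2(-\log\rho_0)\preceq\Sigma_0^{-1},\qquad \nabla^2(-\log\rho_N)\succeq\Sigma_N^{-1}.\tag{3}$$

For example, $\rho_0$ may be the convolution of $\mathcal N(0,\Sigma_0)$ with any law of finite second moment. For $k=0,N$, put $U_k:=-\varepsilon\log\rho_k$ and $\Lambda_k:=\varepsilon\Sigma_k^{-1}$.

We call $\zeta=(x_0,u)$ a path. Every $z_k$ is linear in $\zeta$, and we write $x_0=E_0\zeta$, $x_N=E_N\zeta$. For weights $L=\{L_k\}$, define

$$c(\zeta):=\sum_k\ell_k(z_k),\qquad \mathcal C_L[\zeta]:=\sum_kL_k[z_k].$$

Policies correspond to path densities $p$ by successive conditioning. The cost in (1) equals $\mathbb E[c(\zeta)+\varepsilon\log p(u|x_0)]\in(-\infty,\infty]$.

**Assumption 1.** Every $x_N\in\mathbb R^n$ can be reached from $x_0=0$. ◇

**Assumption 2.** $\mathcal C_{\underline L}[\zeta]>0$ for every nonzero path with $x_0=x_N=0$. ◇

By Assumption 1, paths have linear coordinates $(x,y,w)$ with $x=x_0$, $y=x_N$ and $w\in\mathbb R^{Nm-n}$. We scale $dw$ so that $d\zeta=dx\,dy\,dw$. For $L_k\succeq\underline L_k$, Assumption 2 allows us to define a symmetric matrix $K(L)$, with $n\times n$ blocks $K_{ij}$, by

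$$K(L)[(x,y)]:=\min_w\mathcal C_L[\zeta].$$

Then $\underline K:=K(\underline L)\preceq\overline K:=K(\overline L)$.

The product form below is standard for Schrödinger bridges; see [3], [15]. Appendix A proves it by a construction that also carries curvature bounds.

**Proposition 1.** Under Assumptions 1 and 2, every instance in $\mathcal D$ has a unique optimal path density. It has the form

$$p^*(\zeta)=\exp\big(-(f(x_0)+c(\zeta)+g(x_N))/\varepsilon\big).\tag{4}$$

Up to a shift $(f+a,g-a)$ by a constant, $f\in L^1(\rho_0)$ and $g\in L^1(\rho_N)$ are the only continuous integrable functions for which (4) has the marginals $\rho_0,\rho_N$. Moreover, $\nabla^2(f-U_0)\succeq-\overline K_{11}$ and $\nabla^2(g-U_N)\succeq-\overline K_{22}$. ◇

Riccati equations enter through the following known fact; compare [16, Theorem 4.3].

**Lemma 1.** Let $P$ be a symmetric block matrix with $P_{22}\succ0$. Put

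$$\hat P:=P_{11}-P_{12}P_{22}^{-1}P_{21},\qquad \hat v(s):=-\varepsilon\log\int e^{-v(s,t)/\varepsilon}dt.$$

If $\nabla^2v\succeq P$, then $\hat v$ is finite and $\nabla^2\hat v\succeq\hat P$. If $\nabla^2v\preceq P$ and $\hat v$ is finite, then $\nabla^2\hat v\preceq\hat P$. ◇

*Proof.* The substitution $t=t'-P_{22}^{-1}P_{21}s$ turns $P[(s,t)]$ into $\hat P[s]+P_{22}[t']$. In the first case, $v-\frac12\hat P[s]$ is convex in $(s,t')$ and strongly convex in $t'$. The claim follows because marginals of log-concave functions are log-concave (Prékopa's theorem). In the second case, $v-\frac12\hat P[s]$ is concave in $s$ for each $t'$, and integrals of log-convex functions are log-convex by Hölder's inequality. ∎

With $K=K(L)$, define

$$
\begin{aligned}
\mathcal F_L(\Pi)&:=K_{11}-K_{12}(\Pi+K_{22})^{-1}K_{21}&&\text{for }\Pi+K_{22}\succ0,\\
\mathcal G_L(H)&:=K_{22}-K_{21}(H+K_{11})^{-1}K_{12}&&\text{for }H+K_{11}\succ0 .
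\end{aligned}
$$

Thus $\mathcal F_L(\Pi)[x]$ is the minimum of $\mathcal C_L[\zeta]+\Pi[x_N]$ given $x_0=x$. Likewise, $\mathcal G_L(H)[y]$ is the minimum of $H[x_0]+\mathcal C_L[\zeta]$ given $x_N=y$. Both maps are continuous and nondecreasing in $L$ and in their argument.

Write $L_k=\begin{bmatrix}Q_k&S_k\\S_k^\top&R_k\end{bmatrix}$. Eliminating $u_{N-1},\dots,u_0$ in turn gives the Riccati equation

$$
\begin{aligned}
W_k&:=R_k+B_k^\top\Pi_{k+1}B_k,\qquad G_k:=S_k^\top+B_k^\top\Pi_{k+1}A_k,\\
\Pi_k&=Q_k+A_k^\top\Pi_{k+1}A_k-G_k^\top W_k^{-1}G_k .
\end{aligned}\tag{5}
$$

The condition $\Pi_N+K_{22}\succ0$ says that $\mathcal C_L[\zeta]+\Pi_N[x_N]$ is positive definite on $\{x_0=0\}$. It is therefore equivalent to $W_k\succ0$ for all $k$, and then $\Pi_0=\mathcal F_L(\Pi_N)$. The map $\mathcal G_L$ replaces the second Riccati equation of [1] and needs no invertibility of the dynamics.

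Our coupled system is

$$\Pi_0=\mathcal F_{\underline L}(\Pi_N),\quad H_N=\mathcal G_{\overline L}(H_0),\quad \Pi_0+H_0=\Lambda_0,\quad\Pi_N+H_N=\Lambda_N.\tag{6}$$

Solutions are always required to lie in the domains of the two maps. They correspond to the fixed points of

$$\mathcal T(\Pi):=\Lambda_N-\mathcal G_{\overline L}\big(\Lambda_0-\mathcal F_{\underline L}(\Pi)\big),\qquad\Pi\succ-\underline K_{22}.$$

This map is well defined because $\mathcal F_{\underline L}(\Pi)\preceq\underline K_{11}\preceq\overline K_{11}$, and it is nondecreasing. The next result is also proved in Appendix A.

**Proposition 2.** Let Assumptions 1 and 2 hold, and take an instance in $\mathcal D$.

(i) If $\Pi\succ-\underline K_{22}$ and $\Pi\preceq\mathcal T(\Pi)$, then $\nabla^2g\succeq\Pi$.

(ii) Suppose also that $\nabla^2U_0\succeq\tilde\Lambda_0$ and $\nabla^2U_N\preceq\tilde\Lambda_N$. Consider (6) with $\underline L,\overline L$ exchanged and with $\tilde\Lambda_k$ in place of $\Lambda_k$. If this system has a solution with terminal value $\overline\Pi_N$, then $\nabla^2g\preceq\overline\Pi_N$. ◇

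## III. Riccati Bounds for the MaxEnt Density Control Problem

We first decide when (6) is solvable (Proposition 3) and then carry the bound on $g$ back to the policy (Theorem 1). Put

$$\alpha:=\Lambda_N-\overline K_{22}+\underline K_{22},\qquad\beta:=\Lambda_0+\overline K_{11}-\underline K_{11}\succ0,$$

and consider the LMI

$$Z\succ0,\qquad\begin{bmatrix}\alpha-Z&0\\0&Z\end{bmatrix}+\begin{bmatrix}\overline K_{21}\\\underline K_{21}\end{bmatrix}\beta^{-1}\begin{bmatrix}\overline K_{12}&\underline K_{12}\end{bmatrix}\succeq0.\tag{7}$$

The following is proved in Appendix B.

**Proposition 3.** Let Assumptions 1 and 2 hold.

(i) A matrix $Z\succ0$ satisfies (7) if and only if $\Pi=Z-\underline K_{22}$ satisfies $\Pi\preceq\mathcal T(\Pi)$.

(ii) System (6) is solvable if and only if (7) is feasible. In that case $\mathcal T$ has a greatest fixed point $\Pi^\star$, and $\mathcal T^j(\Pi)\to\Pi^\star$ for every $\Pi\succeq\Pi^\star$.

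(iii) If $\underline L=\overline L$, then $\mathcal T$ has exactly one fixed point. With $K=\underline K$, it is

$$\Pi^\star=-K_{22}+\frac\varepsilon2\Sigma_N^{-1}+\Sigma_N^{-1/2}\Big(\frac{\varepsilon^2}4I+\Sigma_N^{1/2}K_{21}\Sigma_0K_{12}\Sigma_N^{1/2}\Big)^{1/2}\Sigma_N^{-1/2}.\tag{8}$$

◇

**Theorem 1.** Let Assumptions 1 and 2 hold, and let (7) be feasible. Let $\underline\Pi_k$ and $\underline W_k\succ0$ be given by (5) with the weights $\underline L$ and the terminal value $\Pi^\star$. For every instance in $\mathcal D$, the value functions

$$V_N:=g,\qquad V_k(x_k):=-\varepsilon\log\int e^{-(\ell_k(x_k,u_k)+V_{k+1}(A_kx_k+B_ku_k))/\varepsilon}du_k$$

are finite, and the unique optimal policy is

$$\pi_k^*(u_k|x_k)=\exp\Big(\frac{V_k(x_k)-\ell_k(x_k,u_k)-V_{k+1}(A_kx_k+B_ku_k)}{\varepsilon}\Big).\tag{9}$$

At all times and states,

$$\nabla^2V_k\succeq\underline\Pi_k,\qquad\nabla^2_{u_k}(-\varepsilon\log\pi_k^*)\succeq\underline W_k,\tag{10}$$

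and consequently $\operatorname{Cov}(u_k|x_k)\preceq\varepsilon\underline W_k^{-1}$. There is also $\lambda>0$, independent of the instance, such that

$$\nabla_u^2\big(-\varepsilon\log p^*(u|x_0)\big)\succeq\lambda I\quad\text{for all }x_0.\tag{11}$$

In the situation of Proposition 2(ii), we also have $\nabla^2V_k\preceq\overline\Pi_k$, where $\overline\Pi_k$ solves (5) with the weights $\overline L$ and the terminal value $\overline\Pi_N$. ◇

*Proof.* Proposition 2(i) gives $\nabla^2V_N\succeq\Pi^\star$. If $\nabla^2V_{k+1}\succeq\underline\Pi_{k+1}$, then $\ell_k+V_{k+1}(A_kx_k+B_ku_k)$ has Hessian at least

$$\underline L_k+[A_k\ B_k]^\top\underline\Pi_{k+1}[A_k\ B_k].$$

The input block of this matrix is $\underline W_k\succ0$, and its Schur complement is $\underline\Pi_k$. Lemma 1 gives finiteness and (10) by induction. The same induction gives the upper bound.

The product of the densities (9) is $e^{(V_0(x_0)-c(\zeta)-g(x_N))/\varepsilon}=p^*(u|x_0)$, so (9) is the optimal policy. The covariance bound is the Brascamp–Lieb inequality [16]: a density $e^{-v}$ with $\nabla^2v\succeq P\succ0$ has covariance at most $P^{-1}$. Finally, (11) holds with $\lambda$ the least eigenvalue of $\mathcal C_{\underline L}[\zeta]+\Pi^\star[x_N]$ on $\{x_0=0\}$. ∎

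For a quadratic cost and Gaussian densities, the lower and upper bounds coincide.

**Corollary 1.** Let $A_k,B_k$ be arbitrary, and let $\ell_k=\frac12L_k[z_k]$ with arbitrary symmetric $L_k=\underline L_k=\overline L_k$. Problem 1 has an optimal policy for every pair $\rho_0=\mathcal N(0,\Sigma_0)$, $\rho_N=\mathcal N(0,\Sigma_N)$ with $\Sigma_0,\Sigma_N\succ0$ if and only if Assumptions 1 and 2 hold. The optimal policy is then unique and equals

$$\pi_k^*(\cdot|x_k)=\mathcal N\big(-W_k^{-1}G_kx_k,\ \varepsilon W_k^{-1}\big),$$

where (5) is solved from the terminal value (8). ◇

*Proof.* Under the assumptions, (6) shows that $H_0[x_0]+\mathcal C_L[\zeta]+\Pi_N[x_N]$ is positive definite. Its minima given $x_0$ and given $x_N$ are $\Lambda_0[x_0]$ and $\Lambda_N[x_N]$. Hence (4) has the required marginals when $f=\frac12H_0[\cdot]+\text{const}$ and $g=\frac12\Pi_N[\cdot]$. Then (9) is the stated Gaussian.

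If Assumption 1 fails, there is $a\ne0$ such that $a^\top x_N$ is a linear function of $x_0$ alone. Thus $\Sigma_0$ determines $a^\top\Sigma_Na$, and some pairs are infeasible.

If Assumption 1 holds and Assumption 2 fails, take $\zeta'\neq0$ with zero end points and $\mathcal C_L[\zeta']\le0$. Choose a feasible path law with independent nondegenerate Gaussian $x,y,w$. Add $t\omega\zeta'$ to the path, where $\omega\sim\mathcal N(0,1)$ is independent. The marginals are unchanged and the expected quadratic cost does not increase, while the entropy tends to infinity with $t$. The infimum is $-\infty$, which no policy attains. ∎

**Remark 1.** The costate $\lambda_k$ of the minimizing path from $x$ to $y$ satisfies $K\,(x,y)=(\lambda_0,-\lambda_N)$. If all $R_k$ and $A_k-B_kR_k^{-1}S_k^\top$ are invertible, then $(x_k,\lambda_k)$ follows the invertible symplectic recursion of [1]. In this case $K_{12}$ is invertible, since $x=0$ and $K_{12}y=0$ give $(x_0,\lambda_0)=0$ and hence $y=0$.

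In the notation of [1], $x=\varphi_{11}y+\varphi_{12}\lambda_N$. Therefore $K_{22}=\varphi_{12}^{-1}\varphi_{11}$ and $K_{21}=-\varphi_{12}^{-1}$, and (8) becomes the terminal value of [1, Theorem 1]. For a time-invariant system with reachability index $\nu$, Assumption 1 needs $N\ge\nu$, whereas the splitting in [1] needs $N\ge2\nu$. ◇

## IV. Sharpness of the Riccati Bounds

System (6) treats the cost as if it had its lowest curvature in one equation and its highest in the other. We now show that a single cost can imitate this behavior. Put

$$D_k:=\tfrac12(\overline L_k-\underline L_k),\qquad L_k(s):=\tfrac12(\underline L_k+\overline L_k)+sD_k,\qquad s\in[-1,1].$$

On the path from $x$ to $y$ that minimizes $\mathcal C_{L(0)}$, write $z_k=X_kx+Y_ky$.

**Assumption 3.** $K_{12}(L(0))\ne0$. For each $k$ with $D_k\ne0$, both $D_kX_k$ and $D_kY_k$ are nonzero. ◇

Let $\Lambda'=(\Lambda'_0,\Lambda'_N)$ be a pair of positive definite matrices, and let $t\in[0,1]$. Let $\Pi^{(0)}$ be the matrix (8) for the weights $L(0)$ and the covariances $\varepsilon(\Lambda_k')^{-1}$. Define

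$$Z^{(j)}:=\Pi^{(j)}+K_{22}(L(-t)),\qquad\Pi^{(j+1)}:=\Lambda_N'-\mathcal G_{L(t)}\big(\Lambda_0'-\mathcal F_{L(-t)}(\Pi^{(j)})\big),\tag{12}$$

continuing for as long as $Z^{(j)}\succ0$. The next result, proved in Appendix C, realizes these iterates as Hessians.

**Proposition 4.** Under Assumptions 1–3, the following holds for a dense set of pairs $\Lambda'$. Let $t$ and $J$ be such that $Z^{(0)},\dots,Z^{(J)}\succ0$. Then there are $C^2$ costs satisfying (2), a path $\zeta_0$, and a sequence $\eta\to0$ with these properties.

(i) For the regularization parameter $\eta$ and the end densities $\mathcal N(0,\eta(\Lambda'_k)^{-1})$, suitably shifted potentials $f_\eta,g_\eta$ converge locally uniformly to functions $f,g$.

(ii) The path $\zeta_0$ minimizes $c(\zeta)+g(x_N)$ among paths with the same initial state.

(iii) Near $z_k(\zeta_0)$, $E_N\zeta_0$ and $E_0\zeta_0$, respectively,

$$\nabla^2\ell_k=L_k(-t),\qquad\nabla^2g=\Pi^{(J)},\qquad\nabla^2f=\Lambda_0'-\mathcal F_{L(-t)}(\Pi^{(J)}).$$

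◇

This yields the converse of Theorem 1. The deduction is in Appendix D.

**Theorem 2.** Let Assumptions 1–3 hold.

(i) Suppose (7) is feasible. If $\nabla^2V_k\succeq P$ for all instances in $\mathcal D$, then $P\preceq\underline\Pi_k$. If $\nabla^2_{u_k}(-\varepsilon\log\pi_k^*)\succeq P$ for all instances and states, then $P\preceq\underline W_k$.

(ii) Suppose (7) is infeasible. Then no $\lambda>0$ satisfies (11) for all instances. If, in addition, $K_{12}(L(s))$ is invertible for all $s\in[-1,0]$, then

$$\sup_{\mathcal D}\ \sup_{x\in\mathbb R^n}\ \operatorname{tr}\operatorname{Cov}(u\,|\,x_0=x)=\infty.$$

Both parts remain true when $\mathcal D$ is restricted to zero-mean Gaussian densities with covariances in any given neighborhood of $(\Sigma_0,\Sigma_N)$. ◇

**Remark 2.** By Remark 1, the rank condition in (ii) holds if all $A_k$ are invertible, $\underline R_k\succ0$, and the weights have no cross terms. Under Assumptions 1–3 and the rank condition, (7) is thus equivalent to the existence of any uniform bound on the conditional covariance. The theorem concerns bounds valid at all states, and the states that exhibit sharpness in our construction lie far in the tails. ◇

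**Remark 3.** Assumption 3 cannot simply be omitted. Suppose the only non-quadratic term is a function of $x_N=A_{N-1}x_{N-1}+B_{N-1}u_{N-1}$ with Hessian between $0$ and $qI$, so that $D_{N-1}X_{N-1}=0$. The expectation of this term is fixed by $\rho_N$, so it does not affect the policy, and (11) holds. Yet $\alpha=\Lambda_N-qI$, and (7) fails for large $q$. ◇

## V. Unregularized Density Control as the Zero-Noise Limit

The unregularized problem is to minimize $\mathbb E\,c(\zeta)$ over all path laws with finite second moment and marginals $\rho_0,\rho_N$.

**Theorem 3.** Let Assumptions 1 and 2 hold, and let one matrix $Z$ satisfy (7) for all $\varepsilon\in(0,\varepsilon_0]$. Let $\lambda>0$ be the least eigenvalue of $\mathcal C_{\underline L}[\zeta]+(Z-\underline K_{22})[x_N]$ on $\{x_0=0\}$. For every instance in $\mathcal D$, the unregularized problem has a unique solution. It has the form $u=u^0(x_0)$ with $u^0$ Lipschitz. For $\varepsilon\le\varepsilon_0$, the MaxEnt optimum satisfies

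$$\mathbb E\|u-u^0(x_0)\|^2\le8Nm\varepsilon/\lambda.$$

◇

*Proof.* By Propositions 2 and 3, $F:=c+g(x_N)$ is $\lambda$-strongly convex in $u$. Let $u^\varepsilon(x_0)$ be its minimizer.

Let $\tau,\tau'$ be the minimizing values of $(y,w)$ for two initial states $x,x'$. When the two strong convexity inequalities are added, $g$ cancels. Since $\nabla^2c$ is bounded, we obtain $\|\tau-\tau'\|^2\le C\|x-x'\|\|\tau-\tau'\|$. So $u^\varepsilon$ is Lipschitz uniformly in $\varepsilon$.

Convexity and integration by parts give

$$\mathbb E_{p^*}[F-\min_uF]\le\mathbb E_{p^*}\big[\nabla_uF^\top(u-u^\varepsilon(x_0))\big]=\varepsilon Nm.$$

An unregularized optimum $p^0$ exists, because the transport cost $\min_wc$ is continuous with quadratic growth [17, Theorem 4.1], and the minimizing $w$ is Lipschitz in $(x,y)$. On feasible laws, $\mathbb E[F-\min_uF]$ and $\mathbb E\,c$ differ by a constant. Hence the bound $\varepsilon Nm$ also holds under $p^0$. Under both laws, strong convexity gives

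$$\mathbb E\|u-u^\varepsilon(x_0)\|^2\le2Nm\varepsilon/\lambda.$$

It follows that $u^\varepsilon$ converges in $L^2(\rho_0)$ to a Lipschitz map $u^0$, and that $u=u^0(x_0)$ under every optimum $p^0$. The triangle inequality gives the rate. ∎

**Remark 4.** Under Assumption 1, the remaining hypotheses hold if the weights involve only the input, $\underline R_k\succ0$, and $\Sigma_N\preceq\Phi\Sigma_0\Phi^\top$, where $\Phi:=A_{N-1}\cdots A_0$. Indeed, $\mathcal F_{\underline L}(0)=0$ and

$$\mathcal G_{\overline L}(\Lambda_0)=(\Phi\Lambda_0^{-1}\Phi^\top+\mathcal R)^{-1}\preceq\Lambda_N,$$

where $\mathcal R$ is the reachability Gramian weighted by $\overline R_k^{-1}$. So $0\preceq\mathcal T(0)$ for every $\varepsilon$, however large the gap between the weights. ◇

## VI. Example

Let $n=m=1$, $N=2$ and $x_{k+1}=x_k+u_k$. Take the cost $\frac12u_0^2+\frac12u_1^2+v(x_1)$ with $0\le v''\le q$, where $q>0$. For a state weight $\sigma\in[0,q]$, the minimizing path has $x_1=(x+y)/(2+\sigma)$, and

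$$K[(x,y)]=x^2+y^2-\frac{(x+y)^2}{2+\sigma}.$$

Assumptions 1–3 and the rank condition hold. With $d:=q/(4+2q)$, we have $\alpha=\varepsilon/\Sigma_N-d$ and $\beta=\varepsilon/\Sigma_0+d$. The LMI reads

$$0<Z\le\alpha+\frac{Z}{(2+q)^2(\beta Z+1/4)}.$$

The last term lies strictly between $0$ and $Z$. Hence the LMI is feasible exactly when $\alpha>0$, that is, when

$$\Sigma_N<2\varepsilon(2+q)/q.$$

For $q=2$ and $\varepsilon=1$, the threshold is $\Sigma_N=4$. With $\Sigma_0=4$ and $\Sigma_N=2$, the greatest solution is $Z=(\sqrt{33}-1)/16$. For every instance and state, the optimal policies at times $0$ and $1$ then have variances at most $1.35$ and $1.26$. For $\Sigma_N\ge4$, the conditional covariance of the control sequence is unbounded over the class, although every cost in it is convex.

## VII. Conclusion

For costs and densities satisfying (2), (3) and Assumptions 1 and 2, the closed form of [1] is the equality case of a Riccati bound that holds whenever the LMI (7) is feasible. Under Assumption 3, the lower bound is exact and the LMI is necessary for uniform strong log-concavity. The equality case also removes the invertibility assumption of [1]. We have not determined the best bounds when Assumption 3 fails, nor proved sharpness of the upper bounds for non-quadratic costs.

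## Appendix A. Proof of Propositions 1 and 2

Dividing costs, weights and potentials by $\varepsilon$, we may assume $\varepsilon=1$. By Lemma 1, the function

$$\kappa(x,y):=-\log\int e^{-c}dw$$

is finite and satisfies $\underline K\preceq\nabla^2\kappa\preceq\overline K$. In particular, it has at most quadratic growth.

The density $\rho_N$ is bounded because it is log-concave. For each $x$, condition (3) provides a vector $a$ with $U_0(x+h)\le U_0(x)+a^\top h+\frac12\Lambda_0[h]$. Integrating over $h$ gives $1\ge\rho_0(x)\int e^{-\Lambda_0[h]/2}dh$, so $\rho_0$ is bounded too. Since the second moments are finite, $U_k\in L^1(\rho_k)$ for $k=0,N$.

*Iteration.* We use the Sinkhorn updates

$$f^+:=U_0+\log\int e^{-\kappa-g}dy,\qquad g^+:=U_N+\log\int e^{-\kappa-f}dx.\tag{13}$$

Start from $g=\frac12\Pi[\cdot]$ with any $\Pi\succ-\underline K_{22}$, and take $f=f^+$. By Lemma 1, $f-U_0$ has two-sided Hessian bounds, so $f$ is continuous and integrable. Then update $g$ and $f$ alternately. This produces pairs $(f_i,g_i)$ and probability densities $p_i=e^{-f_i-g_i-\kappa}$.

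We check that an update of $g$ is well defined; the case of $f$ is symmetric. If $\nu$ is the second marginal of $p_i$, then $e^{g^+-g}=\nu/\rho_N$. By Hölder's inequality, $g^+-U_N+\frac12\overline K_{22}[\cdot]$ is convex with values in $(-\infty,\infty]$. It is finite almost everywhere, hence finite and continuous everywhere. An affine minorant and the inequality $g^+-g\le\nu/\rho_N$ show that $g^+\in L^1(\rho_N)$.

The second marginal of $p_{i+1}$ is $\rho_N$. With $\rho:=\rho_0\otimes\rho_N$, we have

$$D_{\rm KL}(\rho\|p_i)-D_{\rm KL}(\rho\|p_{i+1})=\int(g-g^+)\rho_N=D_{\rm KL}(\rho_N\|\nu)\ge0.$$

Thus $D_{\rm KL}(\rho\|p_i)$ is bounded and its decrements tend to zero. By Pinsker's inequality, the marginals of $p_i$ converge in total variation to $\rho_0,\rho_N$.

*Limit.* The negative part of $\log(\rho/p_i)$ has $\rho$-integral at most one. Hence $f_i(x)+g_i(y)$ is bounded in $L^1(\rho)$. After a shift that makes $\int f_i\rho_0=0$, both summands are bounded in $L^1$.

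Convex functions that are bounded in $L^1_{\rm loc}$ have a locally uniformly convergent subsequence. Apply this to $f_i-U_0+\frac12\overline K_{11}[\cdot]$ and $g_i-U_N+\frac12\overline K_{22}[\cdot]$. The resulting limits $f,g$ have the stated semiconvexity and are integrable by Fatou's lemma. By tightness, $e^{-f-g-\kappa}$ has the marginals $\rho_0,\rho_N$. So $f^+=f$ and $g^+=g$ almost everywhere, and then everywhere by the convexity argument above.

*Optimality.* Define $p^*$ by (4). Given $(x,y)$, the law of $w$ is uniformly strongly log-concave, with a mode of size $O(1+\|x\|+\|y\|)$. So $p^*$ has finite second moment. The cost of any feasible density $p$ equals

$$D_{\rm KL}(p\|p^*)+\int(U_0-f)\rho_0-\int g\rho_N.$$

Therefore $p^*$ is the unique optimum. The same identity holds for any other continuous integrable pair with the required marginals. Such a pair gives the same $p^*$, so it differs from $(f,g)$ by a shift. This proves Proposition 1.

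*Curvature.* Start the iteration from the matrix $\Pi$ of Proposition 2(i). By Lemma 1 and (3),

$$\nabla^2g\succeq\Pi\ \Longrightarrow\ \nabla^2f^+\preceq\Lambda_0-\mathcal F_{\underline L}(\Pi),$$

$$\nabla^2f\preceq\Lambda_0-\mathcal F_{\underline L}(\Pi)\ \Longrightarrow\ \nabla^2g^+\succeq\mathcal T(\Pi)\succeq\Pi.$$

The bound persists through the iteration and passes to the limit.

For (ii), start instead from $f=\frac12H_0[\cdot]$, where $H_0$ belongs to the solution of the exchanged system. Lemma 1 shows that $\nabla^2f\succeq H_0$ implies $\nabla^2g^+\preceq\overline\Pi_N$, and that $\nabla^2g\preceq\overline\Pi_N$ implies $\nabla^2f^+\succeq H_0$. By uniqueness, this iteration yields the same potentials. ∎

## Appendix B. Proof of Proposition 3

(i) For $Z=\Pi+\underline K_{22}\succ0$,

$$\mathcal T(\Pi)-\Pi=\alpha-Z+\overline K_{21}\big(\beta+\underline K_{12}Z^{-1}\underline K_{21}\big)^{-1}\overline K_{12}.$$

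By the Woodbury identity, this is the Schur complement of the positive definite lower right block in (7).

(ii) A fixed point gives a solution of (7) by (i). Conversely, suppose $\Pi'\preceq\mathcal T(\Pi')$. All values of $\mathcal T$ are bounded above by $\Pi^\infty:=\Lambda_N-\mathcal G_{\overline L}(\Lambda_0-\underline K_{11})$. By monotonicity, $\mathcal T^j(\Pi^\infty)$ is nonincreasing and stays above $\Pi'$. Its limit $\Pi^\star$ is a fixed point that dominates every such $\Pi'$. For $\Pi\succeq\Pi^\star$, convergence follows from

$$\Pi^\star\preceq\mathcal T^{j+1}(\Pi)\preceq\mathcal T^j(\Pi^\infty).$$

(iii) The fixed point equation is $Z-K_{21}(\Lambda_0+K_{12}Z^{-1}K_{21})^{-1}K_{12}=\Lambda_N$. Inverting both sides gives the equivalent equation

$$Z^{-1}+Z^{-1}K_{21}\Lambda_0^{-1}K_{12}Z^{-1}=\Lambda_N^{-1}.$$

For $X:=\Sigma_N^{1/2}Z\Sigma_N^{1/2}\succ0$, this reads

$$X^2-\varepsilon X=\Sigma_N^{1/2}K_{21}\Sigma_0K_{12}\Sigma_N^{1/2}.$$

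The right side is positive semidefinite, so $X\succeq\varepsilon I$. Completing the square gives the unique solution (8). ∎

## Appendix C. Proof of Proposition 4

*Step 1: A chain of paths.* Let $K=K(L(0))$ and $\Pi^\circ=\Pi^{(0)}$, and put $H^\circ:=\Lambda_0'-\mathcal F_{L(0)}(\Pi^\circ)$. As in Corollary 1, the form

$$M[\zeta]:=H^\circ[x_0]+\mathcal C_{L(0)}[\zeta]+\Pi^\circ[x_N]$$

is positive definite. Set $(e_i,\Omega_i):=(E_0,\Lambda_0')$ for even $i$ and $(E_N,\Lambda_N')$ for odd $i$. Let $\Gamma_i\xi$ minimize $M$ on $\{e_i\zeta=\xi\}$, and put $T_i:=e_{i+1}\Gamma_i$. Then

$$M[\zeta]=\Omega_i[e_i\zeta]+M[\zeta-\Gamma_ie_i\zeta].\tag{14}$$

It follows that $\Omega_{i+1}[T_i\xi]\le M[\Gamma_i\xi]=\Omega_i[\xi]$. Equality would make $\Gamma_i\xi$ orthogonal, with respect to $M$, to both $\ker E_0$ and $\ker E_N$. These kernels span the path space by Assumption 1, so equality forces $\xi=0$. Hence there is $\theta<1$ with

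$$\Omega_{i+1}[T_i\xi]\le\theta\,\Omega_i[\xi].\tag{15}$$

Given $\xi_0$, define $\xi_{i+1}:=T_i\xi_i$ and $\zeta_i:=\Gamma_i\xi_i$. By (15), $\zeta_i\to0$. We claim that, for a dense set of $\Lambda'$ and suitable $\xi_0$,

$$\text{the vectors }D_kz_k(\zeta_i),\ i\ge0,\text{ are nonzero and distinct whenever }D_k\ne0.\tag{16}$$

Put $a:=(H^\circ+K_{11})^{-1}$ and $b:=(\Pi^\circ+K_{22})^{-1}$. Then $T_0=-bK_{21}$ and $T_1=-aK_{12}$. Thus $\xi_i$ is a homogeneous polynomial of degree $i+1$ in the entries of the symmetric matrices $a,b$ and the vector $\xi_0$. Moreover, $z_k(\zeta_i)$ equals $X_k\xi_i+Y_k\xi_{i+1}$ for even $i$ and $Y_k\xi_i+X_k\xi_{i+1}$ for odd $i$.

By Assumption 3, there are $v,v'$ with $v^\top K_{12}v'\ne0$, $D_kX_kv\ne0$ and $D_kY_kv'\ne0$. At $(a,b,\xi_0)=(vv^\top,v'v'^\top,v)$, the vector $\xi_i$ is a nonzero multiple of $v$ for even $i$ and of $v'$ for odd $i$. So the lowest-order part of the polynomial $D_kz_k(\zeta_i)$ has degree exactly $i+1$. These countably many polynomials are therefore nonzero and distinct, and (16) holds for almost every $(a,b,\xi_0)$.

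Finally, the map

$$(a,b)\mapsto\Lambda'=(a^{-1}-K_{12}bK_{21},\ b^{-1}-K_{21}aK_{12})$$

is continuous on the open set where $M\succ0$. By Proposition 3(iii), it maps this set onto the positive definite pairs. This proves the claim. Fix such $\Lambda'$ and $\xi_0$.

*Step 2: The costs.* Choose a compactly supported $C^2$ function $\phi\ge0$ on $[0,\infty)$ with $|\phi''|\le1$ and $\phi(s)=s^2/2$ near zero. Such a function rises, levels off, and returns slowly to zero. Then $\chi(z):=\phi(\|z\|)$ satisfies $0\le\chi(z)\le\|z\|^2/2$ and $-I\preceq\nabla^2\chi\preceq I$.

Let $s_i:=(-1)^{i+1}t$ for $i\le2J$, and $s_i:=0$ otherwise. For $r>0$, define

$$\ell_k(z):=\tfrac12L_k(0)[z]+\sum_{i=0}^{2J}s_ir^2\chi\big(D_k^{1/2}(z-z_k(\zeta_i))/r\big).$$

By (16), the summands have disjoint supports for small $r$, so (2) holds.

Put $\psi:=c-\frac12\mathcal C_{L(0)}[\cdot]$, so that $|\psi|\le Cr^2$. By (16) and $\zeta_i\to0$, there is $\varrho>0$, independent of $r$, such that for small $r$:

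- $\psi(\zeta)=0$ for $\|\zeta\|\le\varrho$.
- For every $i$ and $\|h\|\le\varrho$, the value $\psi(\zeta_i+h)$ lies between $0$ and $\frac12s_i\mathcal C_D[h]$. It equals the latter for sufficiently small $h$.

*Step 3: The limit $\eta\to0$.* Fix a small $r$. By Proposition 1, $f_\eta$ and $g_\eta$ are semiconvex uniformly in $\eta$. The function $\kappa_\eta:=-\eta\log\int e^{-c/\eta}dw$ differs from $\frac12K[\cdot]$ by a uniformly bounded amount. We show that the potentials are locally bounded, uniformly for small $\eta$.

Shift them so that $e^{-f_\eta/\eta}$ and $e^{-g_\eta/\eta}$ have equal integrals over the unit ball. Both end points lie in that ball with probability tending to one, so these integrals are at least $e^{-C/\eta}$. The equations $f=f^+$ and $g=g^+$ of (13), written with parameter $\eta$, then bound $f_\eta,g_\eta$ from below on bounded sets.

For any ball $\mathbb B$ and sufficiently large $R$, the Gaussian marginals give

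$$\mathbb P(x_0\in\mathbb B,\ \|x_N\|\le R)\ge\mathbb P(x_0\in\mathbb B)-\mathbb P(\|x_N\|>R)\ge e^{-C/\eta}.$$

With the lower bound on $g_\eta+\kappa_\eta$, this yields $\inf_{\mathbb B}f_\eta\le C$. Apply this to small balls around the vertices of a large simplex. Semiconvexity then bounds $f_\eta$ from above on any given bounded set. The same holds for $g_\eta$. Hence a subsequence converges locally uniformly to continuous functions $f,g$, which proves (i).

Put $\mathcal I:=f(x_0)+c(\zeta)+g(x_N)$. The path laws are exponentially tight. Indeed, each end point is Gaussian with covariance $O(\eta)$. Given both, the density of $w$ is within a factor $e^{2\|\psi\|_\infty/\eta}$ of a Gaussian density with linear mean and covariance $O(\eta)$.

Exponential tightness and locally uniform convergence of the exponent in (4) give a large deviation principle with good rate function $\mathcal I$ [18, Theorem 4.1.11 and Lemma 1.2.18]. By the contraction principle [18, Theorem 4.2.1], the rate function of a marginal is the minimum of $\mathcal I$ over the corresponding fiber. Rate functions are unique and the marginals are Gaussian, so

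$$\min_{e_i\zeta=\xi}\mathcal I(\zeta)=\tfrac12\Omega_i[\xi].\tag{17}$$

Let $d_i:=f-\frac12H^\circ[\cdot]$ for even $i$, and $d_i:=g-\frac12\Pi^\circ[\cdot]$ for odd $i$. By (14), equation (17) becomes

$$-d_i(\xi)=\min_{e_i\zeta=\xi}\Big\{\tfrac12M[\zeta-\Gamma_i\xi]+\psi(\zeta)+d_{i+1}(e_{i+1}\zeta)\Big\}.\tag{18}$$

*Step 4: Location of the minimizers.* From now on, constants are independent of $r$. Let $\zeta$ be a minimizer in (18), and put $\xi':=e_{i+1}\zeta$. By (17),

$$\Omega_{i+1}[\xi']\le2\mathcal I(\zeta)=\Omega_i[\xi].\tag{19}$$

The path $\zeta$ also minimizes $c$ over $w$. Since $\nabla c(0)=0$, (2), Assumption 2 and (19) give $\|\zeta\|\le C\|\xi\|$. Taking $\xi=0$ shows that $d_0(0)+d_1(0)=0$. We shift the potentials so that both values vanish.

Use (18) at the minimizer $\zeta$, and then use $\Gamma_{i+1}\xi'$ as a trial path for the index $i+1$. This gives

$$d_i(\xi)\le-\psi(\zeta)+\psi(\Gamma_{i+1}\xi')+d_i(T_{i+1}\xi').$$

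In the opposite order, with $\tilde\zeta$ a minimizer for the index $i+1$ at $T_i\xi$, we get

$$d_i(\xi)\ge-\psi(\Gamma_i\xi)+\psi(\tilde\zeta)+d_i(e_i\tilde\zeta).$$

By (15) and (19), in both inequalities the new argument $\xi''$ of $d_i$ satisfies $\Omega_i[\xi'']\le\theta\,\Omega_i[\xi]$. The terms in $\psi$ are $O(r^2)$, and they vanish once $C\|\xi\|\le\varrho$.

Iterate the two inequalities and use continuity at zero. We find that $d_i=0$ on a neighborhood of zero that is independent of $r$, and that $|d_i|\le Cr^2$ on each bounded set. Returning to (18), every minimizer satisfies

$$\|\zeta-\Gamma_i\xi\|\le Cr\quad\text{for }\xi\text{ in a bounded set}.\tag{20}$$

*Step 5: Induction along the chain.* We claim that there are matrices $P_i$ with $(-1)^iP_i\succeq0$, and radii $\varrho_i>0$, all independent of $r$, with the following property. For small $r$ and $\|\omega\|\le\varrho_i$, the value $d_i(\xi_i+\omega)$ lies between $0$ and $\frac12P_i[\omega]$, and it equals the latter for sufficiently small $\omega$. The matrices are $P_i=0$ for $i>2J$, and otherwise

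$$
\begin{aligned}
H^\circ+P_i&=\Lambda_0'-\mathcal F_{L(-t)}(\Pi^\circ+P_{i+1})&&(i\text{ even}),\\
\Pi^\circ+P_i&=\Lambda_N'-\mathcal G_{L(t)}(H^\circ+P_{i+1})&&(i\text{ odd}).
\end{aligned}\tag{21}
$$

Comparison with (12) gives $\Pi^\circ+P_{2(J-j)+1}=\Pi^{(j)}$ for $0\le j\le J$.

For large $i$, the claim follows from Step 4. Assume it for $i+1$. In (18), write $\zeta=\zeta_i+h$ with $e_ih=\omega$, and define

$$\mu_0(h):=M[h-\Gamma_ie_ih],\qquad\mu_1(h):=\mu_0(h)+s_i\mathcal C_D[h]+P_{i+1}[e_{i+1}h].$$

The two added terms are both nonpositive for even $i$ and both nonnegative for odd $i$. Hence, on a ball in $h$ that is independent of $r$, the objective in (18) lies between $\mu_0/2$ and $\mu_1/2$. It equals $\mu_1/2$ for sufficiently small $h$.

Both forms are positive definite on $\ker e_i$. This is clear for $\mu_0$, and for $\mu_1$ when $i$ is odd or $i>2J$. For even $i\le2J$, it is the hypothesis $Z^{(J-i/2)}\succ0$. On $\{e_ih=\omega\}$, the minimum of $\mu_0$ is zero. By (14) and (21), the minimum of $\mu_1$ is $-P_i[\omega]$, which also gives the sign of $P_i$.

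Choose $\varrho_i$ so small that, for $\|\omega\|\le\varrho_i$, the minimizers of both forms lie in the ball of half the radius. By (20), the minimizers in (18) lie in the full ball when $r$ is small. This proves the two-sided bound on $d_i$.

At a minimizer in (18), the smaller of the two forms is at most $C\|\omega\|^2$. Positive definiteness on $\ker e_i$ then gives $\|h\|\le C\|\omega\|$. For small $\omega$, this minimizer and that of $\mu_1$ therefore both lie where the objective equals $\mu_1/2$. So $d_i(\xi_i+\omega)=\frac12P_i[\omega]$ for small $\omega$.

Only finitely many induction steps are needed, so one small $r$ serves for all of them. The cases $i=0,1$, together with Step 2, give (iii). Taking $i=0$ and $\omega=0$ gives (ii). ∎

## Appendix D. Proof of Theorem 2

We apply Proposition 4 with $\Lambda'$ close to $\Lambda:=(\Lambda_0,\Lambda_N)$ and with $\Lambda_0'\prec\Lambda_0$, $\Lambda_N'\succ\Lambda_N$.

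Let $\tau:=\sqrt{\varepsilon/\eta}$. Dilating paths by $\tau$ and replacing $\ell_k$ by $\tau^2\ell_k(\cdot/\tau)$ converts the problem with parameter $\eta$ into an instance in $\mathcal D$. This instance has parameter $\varepsilon$ and end densities $\mathcal N(0,\varepsilon(\Lambda_k')^{-1})$. Potentials and value functions transform like the costs, so Hessian bounds are unchanged. Any Hessian bound valid on these instances therefore holds for each $\eta$, and also for pointwise limits as $\eta\to0$.

**(i)** Take $t=1$. Theorem 1, applied to the quadratic instance with weights $L(0)$, gives $\Pi^{(0)}\succeq\Pi^\star$. By monotonicity, $\Pi^{(j+1)}\succeq\mathcal T(\Pi^{(j)})\succeq\Pi^\star$. So Proposition 4 applies for every $J$.

The functions $\sum_{l\ge k}\ell_l+g_\eta(x_N)$ are uniformly strongly convex in $(u_k,\dots,u_{N-1})$ and converge locally uniformly. By Laplace's method, the value functions converge pointwise to

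$$v_k(x_k):=\min_{u_k,\dots,u_{N-1}}\Big\{\sum_{l\ge k}\ell_l(z_l)+g(x_N)\Big\}.$$

At the state $x_k(\zeta_0)$, the tail of $\zeta_0$ attains this minimum. Near that tail the objective is quadratic, with weights $\underline L$ and terminal weight $\Pi^{(J)}$. It is also globally convex in the inputs. Hence $v_k$ is quadratic near $x_k(\zeta_0)$, and its Hessian is the solution $\Pi_k^{(J)}$ of (5) for these weights.

The assumed bounds thus imply $P\preceq\Pi_k^{(J)}$ in the first case, and $P\preceq\underline R_k+B_k^\top\Pi_{k+1}^{(J)}B_k$ in the second. Let $\Lambda'\to\Lambda$ and then $J\to\infty$. Proposition 3(ii) gives the assertion.

**(ii)** We first show that, for each $\delta>0$, there are $t$ and $J$ such that

$$Z^{(0)},\dots,Z^{(J)}\succ0,\qquad\lambda_{\min}(Z^{(J)})<\delta.\tag{22}$$

These conditions are open in $\Lambda'$, so it suffices to treat $\Lambda'=\Lambda$.

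For $t=0$, the sequence (12) is constant and all $Z^{(j)}$ are positive definite. For $t=1$, monotonicity shows that it is nonincreasing for as long as it is defined. Suppose all $Z^{(j)}$ are positive definite at $t=1$. Their limit must be singular, because otherwise $\mathcal T$ would have a fixed point. So (22) holds for large $J$.

Otherwise, positive definiteness fails at some index $J'$ for $t=1$. The set of $t$ for which $Z^{(0)},\dots,Z^{(J')}\succ0$ is open in $[0,1]$ and contains $0$. Let $t^*>0$ be the least point outside it, and let $J$ be the first index that fails at $t^*$. Then $Z^{(J)}$ is continuous at $t^*$, and (22) holds for $t$ slightly below $t^*$.

Now suppose (11) holds uniformly. Passing to the limit near $\zeta_0$ gives

$$\mathcal C_{L(-t)}[\zeta]+\Pi^{(J)}[x_N]\ge\lambda\|u\|^2\quad\text{on }\{x_0=0\}.$$

Hence $Z^{(J)}\succeq\lambda\|E_N\|^{-2}I$, which contradicts (22) for small $\delta$.

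Finally, assume the rank condition and suppose the conditional covariances are uniformly bounded. By (13),

$$V_0(x):=U_0(x)-f(x)=-\varepsilon\log\int e^{-(c(x,y,w)+g(y))/\varepsilon}dy\,dw.$$

This integral is finite for all $x$, and $\nabla^2c$ is bounded. So $\nabla_xc$ has all exponential moments given $x_0=x$, and we may differentiate under the integral:

$$\nabla^2V_0(x)=\mathbb E[\nabla_x^2c\,|\,x]-\varepsilon^{-1}\operatorname{Cov}(\nabla_xc\,|\,x).$$

For fixed $x$, the map $\nabla_xc$ is Lipschitz in $u$, with a constant independent of the instance. Hence $\nabla^2V_0\succeq-CI$ uniformly over the instances. By Proposition 4(iii), with $K=K(L(-t))$,

$$K_{11}-K_{12}(Z^{(J)})^{-1}K_{21}\succeq-CI.$$

Both $K_{11}$ and $K_{12}^{-1}$ are bounded for $t\in[0,1]$. So $(Z^{(J)})^{-1}$ is bounded independently of $\delta$, which again contradicts (22). ∎
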